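# A Policy Efficient Reduction with the Optimal Rate for Convex Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex constrained reinforcement learning (CRL) can be solved by repeatedly calling an ordinary RL algorithm and mixing the policies it returns. For $m$-dimensional measurements of norm at most $Q$, Cai et al. (2021) reach error $16Q^2/(T+2)$ in $T$ calls while storing $m+1$ policies. Cutting-plane methods converge linearly, but they choose the mixing weights retrospectively and keep more policies. We show that the optimal rate and the optimal storage can be attained together. Our method queries the center of gravity of an exponentially tilted measure on a polar body, which lets it weight each policy on arrival. It never holds more than $m+1$ policies, and its error is at most $\frac{16Q^2}{T+2}e^{-c_0T/m}$ for an absolute constant $c_0>0$. This holds for every closed convex target set, feasible or not, and tolerates small adversarial errors in the RL algorithm. We also prove a lower bound of the same form for randomized methods with unlimited storage. The number of calls needed for error $\epsilon$ is therefore $\Theta\big(m\log(1+Q^2/(m\epsilon))\big)$.

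## 1 Introduction

Requirements on safety, resources or diversity often ask that a vector of long-term measurements of an agent lie in a convex set. The reduction approach meets such requirements by solving a sequence of unconstrained RL tasks and randomizing among their solutions. Each task may involve training a neural network, and each retained solution is a network to be stored. A reduction thus has two main costs: its *time complexity*, the number of RL tasks solved, and its *policy efficiency*, the largest number of policies held at once.

**Table 1.** Cost of reaching error $\epsilon$ on a feasible problem with $Q=1$. The number $\kappa$ depends on the instance and has no bound in terms of $m$.

| Work | Time complexity | Policy efficiency |
|---|---|---|
| Miryoosefi et al. (2019) | $O(1/\epsilon)$ | $O(1/\epsilon)$ |
| Cai et al. (2021) | $O(1/\epsilon)$ | $m+1$ |
| Away steps with pruning, under extra assumptions | $O(\kappa\log(1/\epsilon))$ | $m+1$ between calls |
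| Volumetric cutting planes with certificates | $O(m\log(m/\epsilon))$; $O(m\log(1/\epsilon))$ in conic form | $O(m)$ |
| **This paper, upper bound** | $O(m\log(1+\frac1{m\epsilon}))$ | $m+1$ |
| **This paper, lower bound** | $\Omega(m\log(1+\frac1{m\epsilon}))$ | unrestricted |

The game-theoretic reductions of Le et al. (2019) and Miryoosefi et al. (2019) average all the policies they find. Cai et al. (2021) replaced them by a conditional gradient (CG) method derived from Wolfe's minimum norm point algorithm. Their main theorem gives error $16Q^2/(T+2)$ with $m+1$ stored policies, and they show that fewer policies cannot ensure convergence. They regard a linear rate as unavailable for general targets, because the objective is not strongly convex. Other CG variants can also be pruned to $m+1$ atoms (Beck & Shtern, 2017; Wirth et al., 2024). Their linear rates need a polytope and a growth condition, and depend on quantities such as the pyramidal width (Lacoste-Julien & Jaggi, 2015).

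A second line of work obtains linear rates without such quantities. It runs a cutting-plane method, such as that of Vaidya (1996), on the dual problem and recovers a mixture from an accuracy certificate (Nemirovski et al., 2010; Lee et al., 2015). This approach covers conic certificates (Dadush et al., 2022), inexact oracles (Gladin et al., 2025) and unknown effective dimension (Gladin, 2026). Gladin et al. (2022) apply cutting planes to CRL using an entropy-regularized policy optimizer.

However, volumetric methods retain a constant multiple of $m$ cuts, and a certificate may use the policy behind any of them. If the RL algorithm could reproduce its answers, one could discard these policies and recompute the useful ones at the end. Approximate optimality does not ensure this, since two nearly optimal policies for the same reward can have very different measurements.

We propose the *tilted center of gravity* (TCG) method, which attains the cutting-plane rate while assigning weights online. Each oracle answer either cuts off a constant fraction of a certain measure or can be added to the mixture immediately. One potential decreases by a constant factor in both cases. The analysis uses the mixture only through one vector and a lower bound on its total weight, so the mixture can be pruned after every call.

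Adding $m$ CG steps before TCG and $m$ after it multiplies the bound of Cai et al. by $e^{-c_0T/m}$, with no additional policies. Compared with cutting-plane certificates, this reduces storage from $O(m)$ to the optimal $m+1$. The number of calls has the same order as theirs at very high accuracy and a smaller order at intermediate accuracy. For example, at $\epsilon=1/(m\log m)$ the earlier instance-independent bounds in Table 1 give $O(m\log m)$ calls, whereas ours gives $O(m\log\log m)$. Our lower bound shows that only constant factors in the number of calls remain to be gained.

## 2 Background

Consider a Markov decision process with measurements $\mathbf c(s,a)\in\mathbb R^m$, discount factor $\gamma\in[0,1)$ and candidate policies $\Pi$. Write
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\mathbf c(s_t,a_t).$$
A *mixed policy* $\mu$ draws one policy per episode, so $J(\mu)=\sum_\pi\mu(\pi)J(\pi)$.

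Let $B$ be the Euclidean unit ball. We assume that $K=\operatorname{conv}J(\Pi)$ is compact and that $K\subseteq QB$ for a known $Q>0$. Given a nonempty closed convex set $\Omega$, define
$$d=\min_{x\in K}\operatorname{dist}(x,\Omega),\qquad \operatorname{err}(\mu)=\tfrac12\operatorname{dist}^2(J(\mu),\Omega)-\tfrac12d^2 .$$
The problem is *feasible* if $d=0$. The algorithm does not know $d$.

Running an RL algorithm with reward $-\lambda^T\mathbf c$ and evaluating its result gives a linear optimization oracle. On input $\lambda$, a *$\delta$-oracle* returns $\pi$ and $J(\pi)$ with
$$\lambda^TJ(\pi)\le\min_{x\in K}\lambda^Tx+\delta\|\lambda\|.\tag{1}$$
Subject to (1), answers may depend adversarially on the history. Cai et al. (2021) analyze the case $\delta=0$.

A *reduction* accesses the process only through this oracle. A policy counts as stored from the moment it is returned until it is deleted, and the output must be a mixture of stored policies. Vectors in $\mathbb R^m$, and computations on known sets, do not count toward either cost.

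We write $\sigma_A(\lambda)=\max_{x\in A}\lambda^Tx$ for the support function of a compact set $A$, and $A^\circ=\{\lambda:\sigma_A(\lambda)\le1\}$ for its polar.

## 3 A Minimum Norm Reduction Approach

This section collects two standard ingredients. The first replaces $\Omega$ by a single point. The second is the CG estimate, which handles small budgets and the first and last stages of our method.

### 3.1 Equivalent Minimum Norm Problem

We pass to a Minkowski difference, as in Gilbert et al. (1988). Put
$$p=\operatorname{Proj}_\Omega(0),\qquad \Omega'=\Omega\cap(p+QB),\qquad Z=K-\Omega'\subseteq-p+2QB .$$
Projection is nonexpansive, so $\Omega'$ contains the projection onto $\Omega$ of every point of $K$. Hence the minimum norm point $z^*$ of $Z$ has norm $d$.

When the oracle answers $\lambda$ with $\pi$, give $\pi$ the *label* $z=J(\pi)-\omega$, where $\omega$ maximizes $\lambda^T\omega$ over $\Omega'$. Then
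$$z\in Z,\qquad \lambda^Tz\le\min_{z'\in Z}\lambda^Tz'+\delta\|\lambda\|.\tag{2}$$
If a mixed policy $\mu$ has average label $\bar z$, then $J(\mu)-\bar z\in\Omega$. Therefore
$$\operatorname{err}(\mu)\le\tfrac12\|\bar z\|^2-\tfrac12\|z^*\|^2.\tag{3}$$

### 3.2 A Solution for Small Budgets

We use the following form of the CG bound (Frank & Wolfe, 1956; Jaggi, 2013). Its proof is recalled in Appendix A.1.

**Lemma 3.1.** *Let $g$ be convex with an $L$-Lipschitz gradient, let $v^*$ be any point, and put $\eta_j=2/(j+1)$. Suppose that for $j=1,\dots,N$,*
$$\nabla g(v_{j-1})^T(s_j-v^*)\le\Gamma,\qquad \|s_j-v_{j-1}\|\le D,\qquad g(v_j)\le g\big((1-\eta_j)v_{j-1}+\eta_js_j\big).$$
*Then $g(v_N)-g(v^*)\le\Gamma+2LD^2/(N+2)$.*

*Vanilla CG* sets $v_j=(1-\eta_j)v_{j-1}+\eta_js_j$, which gives
$$v_N=\sum_{j=1}^N\frac{2j}{N(N+1)}s_j.\tag{4}$$

*Fully corrective CG* instead minimizes $g$ over the convex hull of the stored points. Apply it on $K$ to $g=\frac12\operatorname{dist}^2(\cdot,\Omega)$, starting from $v_0=0$. After each call, keep a smallest set of policies that represents the minimizer. Their measurements are affinely independent and their weights are positive.

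If this set has $m+1$ elements, the minimizer is interior to a simplex. The gradient then vanishes, so the minimizer lies in $\Omega$ and we stop. Otherwise there is room for the next policy. Thus at most $m+1$ policies are ever stored. The gradient $x-\operatorname{Proj}_\Omega(x)$ is 1-Lipschitz and has norm at most $d+2Q$ on $QB$, so Lemma 3.1 gives
$$\operatorname{err}(\mu)\le\frac{8Q^2}{T+2}+\delta(d+2Q).\tag{5}$$
This known bound has the right order when $T=O(m)$. Our contribution concerns larger budgets.

## 4 A Policy Efficient Center of Gravity Approach

The classical center of gravity method (Levin, 1965; Newman, 1965) queries the centroid of a convex body and cuts the body with the answer. We tilt the uniform measure toward the directions in which the current mixture is most in error. We first describe the method for a general convex objective, and then tune it to obtain the optimal rate.

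### 4.1 Tilted Center of Gravity Method

TCG takes the following inputs:

- an oracle whose labels satisfy (2) for some compact convex set $Z$;
- a known compact convex set $C$ that meets $Z$, and a continuous convex function $F$ on $C$;
- a *tolerance body* $E=-E$, which is compact and convex, has nonempty interior, and contains $\delta B$;
- a mixture of at most $m$ policies, with average label $z_0$.

It aims at the unknown convex set
$$G=\{b\in C:F(b)\le\min\nolimits_{Z\cap C}F\}.$$
Let $b_0$ minimize $F$ over $C$. Then $b_0\in G$.

**Probing.** The $t$-th call of $\mathtt{Probe}(\lambda)$ queries the oracle once, obtains a policy $\pi_t$ with label $z_t$, and computes
$$\begin{aligned}
b_t&\in\arg\min\{F(b):b\in C,\ \lambda^Tb\ge\lambda^Tz_t-\sigma_E(\lambda)\},\\
a_t&\in\arg\max\{\lambda^Ta:a\in\{b_0,\dots,b_t\}+2E\},\\
u_t&=a_t-z_t .
\end{aligned}$$
We call $a_t$ the *anchor* of $\pi_t$. Define
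$$H_t=\operatorname{conv}(E\cup\{u_1,\dots,u_t\}),\qquad P_t=H_t^\circ .$$
Thus $P_0=E^\circ$ and $P_t=P_{t-1}\cap\{\lambda:\lambda^Tu_t\le1\}$.

**Storing.** Each stored policy has a label $z_i$, an anchor $a_i$ and a weight $w_i>0$. The initial policies keep their probabilities as weights and have anchor $b_0$. The *residual* and the total weight are
$$y=\sum_iw_i(z_i-a_i),\qquad W=\sum_iw_i .$$
The output mixture has probabilities $w_i/W$. Whenever $y=0$, the whole algorithm stops and outputs it.

$\mathtt{Insert}(\pi_t,w)$ stores $\pi_t$ with weight $w$. If there are now $m+1$ policies, it finds $\xi\ne0$ with
$$\sum_i\xi_i(z_i-a_i)=0,\qquad\sum_i\xi_i\ge0.$$
If $\xi\ge0$, it replaces the weights by $\xi_i/\sum_j\xi_j$, which makes $y=0$. Otherwise it moves the weights in direction $\xi$ until one of them vanishes, and deletes the policies of weight zero. This is Carathéodory's elimination step, oriented so that $W$ does not decrease.

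**Proposition 4.1.** *Every probe is well defined and satisfies*
$$a_t\in G+2E,\qquad \lambda^Tu_t\ge\tfrac12\sigma_{H_{t-1}}(\lambda).\tag{6}$$
*Unless it stops the algorithm, $\mathtt{Insert}(\pi_t,w)$ changes $y$ to $y-wu_t$. If each policy is inserted or deleted before the next probe, then at most $m+1$ policies are ever stored, and the average label of the output satisfies*
$$\bar z=\bar a+y/W,\qquad\bar a\in G+2E,\qquad W\ge1.\tag{7}$$

The proof is in Appendix B.1. By (7), it remains to make the residual small. We measure the residual $y_t$ after round $t$ by
$$h_t=\sigma_{P_t}(y_t)=\min\{s\ge0:y_t\in sH_t\},$$
which is positive whenever $y_t\ne0$.

> **Algorithm 1: Tilted Center of Gravity**
>
> **Input:** the data above and a number of rounds $n$.
>
> **Initialize:** $y_0=z_0-b_0$ and $\beta_0=2m/h_0$.
>
> For $t=1,\dots,n$:
>
> 1. Let $\nu$ be the probability measure on $P_{t-1}$ with density proportional to $\exp(\beta_{t-1}\lambda^Ty_{t-1})$. Let $\lambda_t$ be its mean.
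> 2. Run $\mathtt{Probe}(\lambda_t)$ and put $q_t=\nu\{\lambda:\lambda^Tu_t>1\}$.
> 3. If $q_t\le0.03$, run $\mathtt{Insert}(\pi_t,1/(4\beta_{t-1}))$. Otherwise delete $\pi_t$.
> 4. Let $y_t$ be the current residual and put $\beta_t=\max\{\beta_{t-1},2m/h_t\}$.

The vectors $u_t$ and $b_t$ are kept even when $\pi_t$ is deleted.

**Theorem 4.2 (Potential Decreases Geometrically).** *Define*
$$\Psi_t=\beta_t^{-2m}\int_{P_t}\exp(\beta_t\lambda^Ty_t)\,d\lambda .$$
*In every round in which Algorithm 1 does not stop, $\Psi_t\le e^{-1/40}\Psi_{t-1}$.*

The proof is in Appendix B.2. The tilt pushes the mean at least halfway from the origin to the boundary of $P_{t-1}$. By (6), $\lambda^Tu_t$ then has mean at least $1/4$. If it often exceeds $1$, the cut removes a constant fraction of the mass. If it rarely does, log-concavity controls its lower tail, and inserting $\pi_t$ decreases the integral.

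The estimate for the tilted mean is due to Kalai & Vempala (2006), and the integral is the usual potential of continuous exponential weights. An alternative between a first-order step and a geometric improvement also drives rescaling algorithms (Dadush et al., 2020). Here the two kinds of step decrease the same potential, and neither restarts the mixture.

**Theorem 4.3 (Linear Convergence for Convex Objectives).** *Let $C\subseteq QB$ be a compact convex set that meets $K$, and let $F$ be continuous and convex on $C$. Let $0<\rho\le Q$ and $\delta\le\rho$. Run Algorithm 1 from one policy returned by the oracle, with $Z=K$, labels $J(\pi)$, $E=\rho B$ and*
$$n=m\lceil560\ln(6Q/\rho)\rceil.$$
*It stores at most $m+1$ policies, and $J(\mu)$ lies within $3\rho$ of a point $b\in C$ with $F(b)\le\min_{K\cap C}F$.*

The proof is in Appendix B.3. For example, on a feasible problem take $C=\Omega\cap QB$ and let $-F$ be the reward coordinate. The output then violates the constraints by at most $3\rho$ and loses at most $3\rho$ in reward. Neither a Slater condition nor a binary search over rewards is needed.

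### 4.2 Three-Stage TCG and Theoretical Analysis

The optimal rate also has the factor $1/T$ in front of the exponential. To obtain it, we first localize $z^*$ with $m$ CG steps and run TCG at that scale. We then reduce the remaining residual with $m$ more CG steps. Put
$$\epsilon_T=\frac{16Q^2}{T+2}\,e^{-c_0T/m},\qquad c_0=\frac1{20000}.$$

> **Algorithm 2: Three-Stage TCG for a CRL Problem**
>
> **Input:** the oracle, $\Omega$, $Q$ and a budget $T$.
>
> If $T\le12000m$, run fully corrective CG as in Section 3.2. Otherwise use the labels of Section 3.1 and set
> $$F=\tfrac12\|\cdot\|^2,\quad r=\frac{12Q}{\sqrt m},\quad\alpha=\frac{\epsilon_T}{300r^2},\quad k=\lfloor T/m\rfloor-2,\quad n=km.$$
>
> 1. Run $m$ steps of vanilla CG for $F$ on $Z$, starting from $-p$. Let $z_0$ be the resulting average label.
> 2. Put $N=\{x:\|x\|\le r,\ |z_0^Tx|\le r^2\}$. Run $n$ rounds of Algorithm 1 with $C=z_0+N$ and $E=\alpha N$.
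> 3. Put $\phi(x)=z_0^Tx+\|x\|^2/\alpha$, $g(v)=\phi(y_n-2\alpha v)$ and $v_0=0$. For $j=1,\dots,m$:
>    - run $\mathtt{Probe}(-\nabla g(v_{j-1}))$;
>    - run $\mathtt{Insert}\big(\pi_{n+j},\frac{4\alpha j}{m(m+1)}\big)$;
>    - set $v_j=(1-\eta_j)v_{j-1}+\eta_ju_{n+j}$.
>
> **Return** the stored mixture $\mu$.

Our main result is the following.

**Theorem 4.4 (Optimal Convergence in Approximation Error).** *Let $m,T\ge1$, let $\Omega$ be any nonempty closed convex set, and suppose that*
$$0\le\delta\le\frac{\epsilon_T}{300(d+12Q)}.$$
*Algorithm 2 makes at most $T$ oracle calls, never stores more than $m+1$ policies, and returns a mixed policy with*
$$\operatorname{err}(\mu)\le\frac{16Q^2}{T+2}\,e^{-c_0T/m}.$$

The proof is in Appendix B.4. The main point is to compare the volumes of $P_0$ and $P_n$ without losing a power of $m$. Since $P_n$ is formed by only $km$ cuts, Vaaler's theorem gives a much better lower bound on its volume than an inscribed ball does. The slab in the definition of $N$ handles infeasible problems, where an error along $z^*$ changes the objective to first order.

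We next show that neither extra storage nor randomization improves this rate.

**Theorem 4.5 (Time Complexity Bound).** *Let $m\ge2$ and $T\ge1$. For every randomized reduction making at most $T$ calls, there is a feasible single-state problem with $\Omega=\{0\}$ and $K\subseteq QB$, and an exact deterministic oracle for it, such that*
$$\mathbb E\operatorname{err}(\mu)\ge\frac{Q^2}{14000\,T}\,e^{-45T/m}.$$

The proof is in Appendix B.5. It adapts to our oracle the nested construction of Nemirovski & Yudin (1983) and the string-guessing argument of Braun et al. (2017). For $T$ small relative to $m$, lower bounds of order $1/T$ are classical (Jaggi, 2013; Lan, 2013).

**Corollary 4.6.** *For $m\ge2$, $0<\epsilon\le Q^2$ and an exact oracle, the worst-case number of calls needed for error $\epsilon$ is*
$$\Theta\!\left(m\log\Big(1+\frac{Q^2}{m\epsilon}\Big)\right),$$
*whether the reduction may store $m+1$ policies or arbitrarily many.*

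By Theorem 4.4 of Cai et al. (2021), mixtures of $m$ deterministic policies cannot reach arbitrarily small error in the worst case. The storage bound therefore cannot be lowered either.

## 5 Conclusions

We determined the oracle complexity of convex constrained RL up to absolute constants, and attained it with $m+1$ stored policies. The linear rate needs no strong convexity, no polyhedral condition number and no reproducibility of the RL algorithm.

The result is theoretical, and we report no experiments. The constants are large and have not been optimized. Unlike the method of Cai et al., ours needs $T$ and a bound $Q$ in advance, and its guarantee concerns the final mixture. It also keeps $O(T)$ vectors in $\mathbb R^m$ and computes means of log-concave measures, for which sampling suffices (Appendix C). We leave open whether the same rate can hold at every iteration with only $m+1$ policies.

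# Appendix

Section A states the known results that we use. Section B proves the results of Section 4. Section C treats approximate computation of the integrals in Algorithm 1.

## A More on Conditional Gradient and Convex Geometry

### A.1 Proof of Lemma 3.1

Put $\Delta_j=g(v_j)-g(v^*)-\Gamma$. Smoothness and convexity give
$$\Delta_j\le(1-\eta_j)\Delta_{j-1}+\eta_j^2LD^2/2.$$
Since $\eta_1=1$, we have $\Delta_1\le LD^2/2\le2LD^2/3$. If $\Delta_{j-1}\le2LD^2/(j+1)$, then
$$\Delta_j\le\frac{2LD^2j}{(j+1)^2}\le\frac{2LD^2}{j+2}.\qquad\square$$

### A.2 Log-Concave Measures and Volumes

**(F1)** A nonconstant affine function of a random vector with a log-concave density has a log-concave density and a log-concave distribution function (Prékopa, 1973).

**(F2)** If $X\ge0$ has a log-concave density, then $\mathbb EX^j\le j!\,(\mathbb EX)^j$ for all integers $j\ge1$ (Karlin et al., 1961). Consequently $\operatorname{sd}(X)\le\mathbb EX$, and $\mathbb Ee^{sX}\le1/(1-s\mathbb EX)$ for $0\le s<1/\mathbb EX$.

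**(F3)** If a real random variable $X$ has a log-concave density, then $\Pr(X\le\mathbb EX)\ge1/e$, and the density is at most $1/\operatorname{sd}(X)$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5). We need this only in Section C.

**(F4)** Every section of $[-1,1]^M$ by an $m$-dimensional linear subspace has volume at least $2^m$ (Vaaler, 1979). Hence, if $A$ is an $M\times m$ matrix of rank $m$ whose rows have norm at most $R$, then
$$\operatorname{vol}\{\lambda:\|A\lambda\|_\infty\le1\}^{1/m}\ge\frac2{\det(A^TA)^{1/(2m)}}\ge\frac2{R\sqrt{M/m}}.$$
The last step is the inequality $\det(A^TA)^{1/m}\le\operatorname{tr}(A^TA)/m$. See also Ball & Pajor (1990).

We also use the standard bound $\operatorname{vol}(B)^{1/m}\le\sqrt{2\pi e/m}\le4.2/\sqrt m$.

## B Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Let $z^*$ minimize $F$ over $Z\cap C$. By (2) and $\delta\|\lambda\|\le\sigma_E(\lambda)$, the point $z^*$ is feasible in the definition of $b_t$. So $b_t$ exists and lies in $G$, and $a_t\in G+2E$. Moreover,
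$$\lambda^Tu_t\ge\lambda^Tb_t+2\sigma_E(\lambda)-\lambda^Tz_t\ge\sigma_E(\lambda).$$
For $i<t$, the point $a_i$ is a candidate in the definition of $a_t$, and $z_i\in Z$. Therefore
$$\lambda^Tu_i\le\lambda^Ta_t-\lambda^Tz_t+\delta\|\lambda\|\le\lambda^Tu_t+\sigma_E(\lambda)\le2\lambda^Tu_t.$$
These two inequalities prove (6).

Storing $\pi_t$ with weight $w$ changes $y$ to $y-wu_t$ and increases $W$. The vector $\xi$ exists because $m+1$ vectors in $\mathbb R^m$ are linearly dependent.

If $\xi\ge0$, the algorithm stops with $y=0$ and $W=1$. Otherwise, moving along $\xi$ preserves $y$, does not decrease $W$, and eventually makes a weight zero. Thus $W\ge1$ throughout, and at most $m$ policies are stored before each call.

Finally, $\bar a=\sum_iw_ia_i/W$ lies in the convex set $G+2E$. This proves (7). $\square$

### B.2 Proof of Theorem 4.2

We first prove a one-dimensional lemma. Its constants leave room for the approximations of Section C.

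**Lemma B.1.** *Let $V$ have a log-concave density, with $\mathbb EV\le0.76$ and $q=\Pr(V<0)\le1/30$. Then*
$$\mathbb E\big[\mathbf 1_{V\ge0}\,e^{(V-1)/4}\big]\le e^{-1/40}.$$

*Proof.* Write $V_+$ and $V_-$ for the positive and negative parts of $V$. We claim that $\mathbb EV_-\le\mathbb EV/72$. This is clear if $q=0$.

If $q>0$, take a supporting line at $0$ to the concave function $s\mapsto\ln\Pr(V\le s)$. It gives $\Pr(V\le s)\le qe^{\kappa s}$ for all real $s$. Here $\kappa>0$, because the left side tends to $1$. Integrating,
$$\mathbb EV_-\le\frac q\kappa,\qquad \mathbb EV_+\ge\int_0^{\ln(1/q)/\kappa}(1-qe^{\kappa s})\,ds=\frac{\ln(1/q)-1+q}\kappa .$$
Thus $\mathbb EV\ge(\ln30-1)/\kappa\ge2.4/\kappa$, while $\mathbb EV_-\le1/(30\kappa)$. This proves the claim.

It follows that
$$\mathbb E[V\mid V\ge0]\le\frac{30}{29}\cdot\frac{73}{72}\cdot0.76<0.8.$$
The conditional law has a log-concave density, so (F2) gives $\mathbb E[e^{V/4}\mid V\ge0]\le5/4$. Finally, $\frac54e^{-1/4}<e^{-1/40}$. $\square$

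*Proof of Theorem 4.2.* Write $P,H,y,h,\beta$ for the values at time $t-1$. By construction, $\beta h\ge2m$. Expectations are over $\lambda\sim\nu$.

**The query.** Choose $\lambda^\sharp\in P$ with $y^T\lambda^\sharp=h$. For $s>0$, a change of variables gives
$$s^m\int_Pe^{-s(h-\lambda^Ty)}\,d\lambda=\int_{s(P-\lambda^\sharp)}e^{x^Ty}\,dx .$$
The right side is nondecreasing in $s$, because $P-\lambda^\sharp$ is convex and contains $0$. Taking the logarithmic derivative of the left side at $s=\beta$ yields
$$\mathbb E[h-\lambda^Ty]\le m/\beta\le h/2.\tag{8}$$
Since $y/h\in H$, we obtain $\sigma_H(\lambda_t)\ge\lambda_t^Ty/h\ge1/2$. By (6), $\lambda_t^Tu_t\ge1/4$.

In particular $u_t\ne0$. By (F1), $V=1-\lambda^Tu_t$ has a log-concave density. It satisfies $\mathbb EV\le3/4$ and $\Pr(V<0)=q_t$.

**The cut and the insertion.** Let $w=1/(4\beta)$ if $\pi_t$ is inserted, and $w=0$ otherwise. Then $y_t=y-wu_t$, and
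$$\frac{\int_{P_t}e^{\beta\lambda^Ty_t}\,d\lambda}{\int_Pe^{\beta\lambda^Ty}\,d\lambda}=\mathbb E\big[\mathbf 1_{V\ge0}\,e^{\beta w(V-1)}\big].$$
If $q_t>0.03$, this equals $1-q_t\le e^{-1/40}$. Otherwise Lemma B.1 gives the same bound.

**The change of $\beta$.** The logarithmic derivative of
$$s\mapsto s^{-2m}\int_{P_t}e^{s\lambda^Ty_t}\,d\lambda$$
is at most $-2m/s+h_t$. This is nonpositive for $s\le2m/h_t$. Hence raising $\beta$ to $\beta_t$ does not increase the potential. $\square$

### B.3 Proof of Theorem 4.3

The next lemma converts the decrease of the potential into a bound on the residual. It is also used for Theorem 4.4.

**Lemma B.2.** *Suppose that Algorithm 1 runs for $n=km$ rounds without stopping. Put $\Lambda=(\operatorname{vol}P_0/\operatorname{vol}P_n)^{1/m}$. If $0<\theta\le1$ and*
$$(16+k)\,\Lambda\,e^{-k/40}\le\theta^3,$$
*then $h_n\le\theta h_0$.*

*Proof.* Every insertion weight is at most $1/(4\beta_0)=h_0/(8m)$. For $\lambda\in P_n$ we have $\lambda^Tu_t\le1$ for all $t\le n$. We also have $-\lambda^Ty_0\le h_0$, because $P_0$ is symmetric. Therefore
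$$-\lambda^Ty_n\le M:=h_0(1+k/8)\qquad\text{for all }\lambda\in P_n.$$

Choose $\lambda^\sharp\in P_n$ with $y_n^T\lambda^\sharp=h_n$, and put $s=h_n/(2(h_n+M))$. On the subset $(1-s)\lambda^\sharp+sP_n$ of $P_n$,
$$\lambda^Ty_n\ge(1-s)h_n-sM=h_n/2.$$
Consequently,
$$\Psi_n\ge s^m\operatorname{vol}(P_n)\min_{\beta>0}\beta^{-2m}e^{\beta h_n/2}=s^m\operatorname{vol}(P_n)\Big(\frac{eh_n}{4m}\Big)^{2m}.$$
On the other hand, $\beta_0h_0=2m$ gives
$$\Psi_0\le\operatorname{vol}(P_0)\Big(\frac{eh_0}{2m}\Big)^{2m}.$$

Apply Theorem 4.2 and take $m$-th roots. With $x=h_n/h_0$, we obtain
$$\frac{x^3}{8x+8+k}=\frac{sx^2}4\le\Lambda e^{-k/40}\le\frac{\theta^3}{16+k}\le\frac{\theta^3}{8\theta+8+k}.$$
The leftmost expression is strictly increasing in $x>0$, so $x\le\theta$. $\square$

*Proof of Theorem 4.3.* By Proposition 4.1, it suffices to show that the final residual has norm at most $\rho$. This is immediate if the algorithm stops early.

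Otherwise, $\|u_t\|\le2Q+2\rho\le4Q$, so $H_n\subseteq4QB$. As $P_0=B/\rho$, we have $\Lambda\le4Q/\rho$ and $h_0\le2Q/\rho$.

Let $k=n/m$. Using $16+k\le80e^{k/80}$ and $e^{-k/80}\le(\rho/(6Q))^7$, we get
$$(16+k)\Lambda e^{-k/40}\le\frac{320}{6^7}\Big(\frac\rho Q\Big)^6\le\Big(\frac{\rho^2}{8Q^2}\Big)^3.$$
Lemma B.2 gives $h_n\le\rho/(4Q)$. Since $y_n\in h_nH_n$, we conclude that $\|y_n\|\le\rho$. $\square$

### B.4 Proof of Theorem 4.4

If $T\le12000m$, then $c_0T/m\le0.6$. Section 3.2 gives the storage bound, and (5) gives
$$\operatorname{err}(\mu)\le\big(\tfrac12e^{0.6}+\tfrac1{300}\big)\epsilon_T<\epsilon_T.$$

Assume from now on that $\tau=T/m>12000$. The three stages use at most $(k+2)m\le T$ calls. Stage 1 stores at most $m$ policies. The storage bound for the other stages follows from Proposition 4.1, whose hypotheses we verify below.

**Parameters.** We have
$$\alpha=\frac{m\,e^{-c_0\tau}}{2700(T+2)},\qquad\text{so}\qquad\ln\frac1\alpha\le\ln(2700(\tau+2))+c_0\tau\le\frac{\tau-3}{560}\le\frac k{560}.$$
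The middle inequality holds at $\tau=12000$, where its left side is below $18$ and its right side is above $21$. It persists for larger $\tau$ by comparing derivatives. Together with the assumption on $\delta$, this gives
$$\alpha\le\tfrac14,\qquad e^{-k/80}\le\alpha^7,\qquad\delta(d+12Q)\le\alpha r^2.\tag{9}$$

**Stage 1.** The labels, the iterates and $z^*$ all lie in $-p+2QB$. Their mutual distances are thus at most $4Q$, and their norms are at most $d+4Q$. Lemma 3.1 gives
$$F(z_0)-F(z^*)\le\frac{32Q^2}{m+2}+\alpha r^2\le\Big(\frac29+\frac14\Big)r^2\le\frac{r^2}2.$$
Optimality of $z^*$ means that
$$z^Tz^*\ge d^2\qquad\text{for all }z\in Z.\tag{10}$$
It follows that $\frac12\|z_0-z^*\|^2\le F(z_0)-F(z^*)$, so $\|z_0-z^*\|\le r$. Also,
$$z_0^T(z_0-z^*)=F(z_0)-F(z^*)+\tfrac12\|z_0-z^*\|^2\in[0,r^2].$$
Hence $z^*\in C$, and $G=C\cap dB$.

Since $r\le12Q$ and $\|z_0\|\le d+r$, (9) implies $\delta\le\alpha r$ and $\delta\|z_0\|\le\alpha r^2$. Thus $\delta B\subseteq E$, and the inputs of Algorithm 1 are valid. Moreover $y_0\in N=E/\alpha$, so $h_0\le1/\alpha$.

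We record two further estimates. For $b\in C$ and $x\in E$,
$$|b^Tx|\le|z_0^Tx|+\|b-z_0\|\,\|x\|\le2\alpha r^2.\tag{11}$$
Every anchor is within $(1+2\alpha)r\le3r/2$ of $z_0$. So in Stages 2 and 3,
$$\|u_t\|\le\tfrac32r+4Q\le R:=24Q=2r\sqrt m.\tag{12}$$

**Stage 2.** For this stage and the next, assume that the algorithm does not stop early. We show that $y_n\in\alpha H_n$.

The initial polar body is
$$P_0=\alpha^{-1}\operatorname{conv}\big(B/r\cup\{\pm z_0/r^2\}\big).$$
It is contained in the ball $B/(\alpha r)$ stretched along $z_0$ by the factor $\max\{1,\|z_0\|/r\}\le1+d/r$. Hence
$$\operatorname{vol}P_0\le\Big(1+\frac dr\Big)\Big(\frac{4.2}{\alpha r\sqrt m}\Big)^m.\tag{13}$$

For a lower bound on $\operatorname{vol}P_n$, consider
$$S=\{\lambda:R\|\lambda\|_\infty\le1,\ |\lambda^Tu_t|\le1\text{ for all }t\le n\}.$$
We have $S\subseteq B/(2r)\subseteq P_0$, and therefore $S\subseteq P_n$. By (12) and (F4),
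$$\operatorname{vol}(S)^{1/m}\ge\frac2{R\sqrt{1+k}}.$$

The point $\lambda^*=z^*/r^2$ also lies in $P_n$. Indeed, (11) gives $\sigma_E(z^*)\le2\alpha r^2\le r^2$. By $G\subseteq dB$, (10) and (11),
$$u_t^Tz^*=a_t^Tz^*-z_t^Tz^*\le d^2+4\alpha r^2-d^2\le r^2.$$
Thus $P_n\supseteq\frac12(S+[0,\lambda^*])$.

Every chord of $S$ has length at most $1/r$. Adding the segment $[0,\lambda^*]$ lengthens each chord parallel to it by $d/r^2$. By Fubini's theorem, the volume grows by a factor of at least $1+d/r$. Hence
$$\operatorname{vol}P_n\ge\Big(1+\frac dr\Big)\big(R\sqrt{1+k}\big)^{-m}.\tag{14}$$

The factors $1+d/r$ in (13) and (14) cancel, leaving $\Lambda\le9\sqrt{1+k}/\alpha$. Since $k>11000$, we have $9(16+k)\sqrt{1+k}\le e^{k/80}$. By (9),
$$(16+k)\Lambda e^{-k/40}\le e^{-k/80}/\alpha\le\alpha^6.$$
Lemma B.2 with $\theta=\alpha^2$ gives $h_n\le\alpha^2h_0\le\alpha$. Thus $y_n\in\alpha H_n$.

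**Stage 3.** Put $v^*=y_n/(2\alpha)$. Then $g(v^*)=0$, and $v^*\in\frac12H_n\subseteq\frac12H_t$ for all $t\ge n$. By (6),
$$\nabla g(v_{j-1})^T(u_{n+j}-v^*)\le0.$$
The gradient of $g$ is $8\alpha$-Lipschitz, and $\|u_{n+j}-v_{j-1}\|\le2R$ by (12).

By (4) and the choice of insertion weights, the final residual is $y=y_n-2\alpha v_m$. Lemma 3.1 therefore gives
$$\phi(y)=g(v_m)\le\frac{2\cdot8\alpha\cdot4R^2}{m+2}\le256\alpha r^2.\tag{15}$$

**The final error.** The bound $\phi(y)\le256\alpha r^2$ also holds after an early stop, because then $y=0$. In either case, (7) gives $\bar z=\bar a+x$, where $x=y/W$ and $\bar a=b+2x'$ with $b\in G$ and $x'\in E$.

Since $\phi$ is convex, $\phi(0)=0$ and $W\ge1$, we have $\phi(x)\le256\alpha r^2$. By (11),
$$F(\bar a)\le F(z^*)+4\alpha r^2+2\alpha^2r^2\le F(z^*)+5\alpha r^2.$$
Finally, $\|\bar a-z_0\|\le2r$ and $2r\|x\|\le2\alpha r^2+\|x\|^2/(2\alpha)$. Therefore
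$$\begin{aligned}
F(\bar z)&\le F(\bar a)+z_0^Tx+2r\|x\|+\tfrac12\|x\|^2\\
&\le F(\bar a)+2\alpha r^2+\phi(x)\\
&\le F(z^*)+263\alpha r^2 .
\end{aligned}$$
As $300\alpha r^2=\epsilon_T$, inequality (3) completes the proof. $\square$

### B.5 Proof of Theorem 4.5

We construct a random problem in which one action is feasible, but the oracle does not return it until many hidden signs have been revealed. By scaling, assume $Q=1$.

**The problem.** Put $n=\min\{m-1,4T\}$ and $k=\lceil4T/n\rceil$. Let $\mathbf e_0,\dots,\mathbf e_n$ be orthonormal vectors. Draw independent uniform signs $s_{j,l}$ for *blocks* $1\le j\le n$ and *levels* $1\le l\le k$. Define
$$\theta_{j,l}=\sum_{i=1}^ls_{j,i}4^{-i},\qquad v_{j,l}^{\pm}=4^{-l}\Big(\frac{4^{-l}}3\mathbf e_0\mp(\mathbf e_j-\theta_{j,l-1}\mathbf e_0)\Big),$$
with $\theta_{j,0}=0$. The two *candidates* $v_{j,l}^\pm$ depend only on the earlier signs of block $j$. Let $v_{j,l}$ be the candidate with superscript $s_{j,l}$.

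The process has one state and $\gamma=0$, and $\Pi$ consists of its deterministic policies. Its actions have measurements $-\mathbf e_0$, the vectors $v_{j,l}$, and $0$. All of these have norm at most $1$, and the last is feasible for $\Omega=\{0\}$.

The oracle is exact and breaks ties in a fixed order. The vector $-\mathbf e_0$ comes first, then the $v_{j,l}$ in lexicographic order of $(l,j)$, and $0$ comes last.

**Mixtures that omit the zero action.** Let $\hat\lambda=\mathbf e_0+\sum_j\theta_{j,k}\mathbf e_j$. Then $\|\hat\lambda\|^2\le1+n/9$. Since $s_{j,l}(\theta_{j,k}-\theta_{j,l-1})\ge\frac23\,4^{-l}$, we have
$$\hat\lambda^Tv_{j,l}\le-16^{-l}/3\le-16^{-k}/3.$$
The last bound also holds for $-\mathbf e_0$. So every mixture that omits the zero action satisfies
$$\operatorname{err}(\mu)\ge\frac{256^{-k}}{2(9+n)}.\tag{16}$$

**Nested triangles.** Let $D_{j,l}=\operatorname{conv}\{-\mathbf e_0,v_{j,l}^+,v_{j,l}^-\}$ and $a=4^{-l}$. In the basis $(\mathbf e_j-\theta_{j,l-1}\mathbf e_0,\ \mathbf e_0)$, its vertices are $(0,-1)$ and $(\pm a,a^2/3)$. It therefore contains the rectangle
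$$[-a/2,a/2]\times[-a^2/3,a^2/3].$$
In the same basis, the two coordinates of $v_{j,l+1}^\pm$ have absolute values at most $a/4$ and $13a^2/48$. These points lie in the rectangle, so $D_{j,l+1}\subseteq D_{j,l}$. Hence $D_{j,l}$ contains $0$ and all later vectors of block $j$.

**Revealing the signs.** We simulate the oracle while revealing the signs of each block in order. At any time, the *pool* consists of:

- the vector $-\mathbf e_0$;
- the vectors $v_{j,l}$ whose signs have been revealed;
- both candidates at the first unrevealed level of each unfinished block.

Given a query $\lambda$, repeat the following while some block is unfinished. Select the pool element minimizing $\lambda^Tv$, breaking ties in the oracle's order, with $+$ before $-$. If it is a known action, return it. If it is a candidate, reveal the corresponding sign. Return the candidate if the sign matches, and otherwise update the pool and continue. Once all signs are revealed, answer directly.

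This simulation gives the oracle's answers. Indeed, while a block is unfinished, every action outside the pool is a convex combination of three pool elements that precede it in the tie-breaking order. One of those three is at least as good for $\lambda$, so that action cannot be preferred to the selected element. In particular, $0$ is not returned until all $nk\ge4T$ signs have been revealed.

The unrevealed signs remain independent and uniform given the history. Each revelation therefore matches, and ends the call, with conditional probability $1/2$. The expected number of revelations is at most $2$ per call, and at most $2T$ in total. By Markov's inequality, with probability at least $1/2$ the zero action is never returned.

Now use (16), together with $9+n\le13T$ and $k\le1+8T/m$. Averaging over the signs and the randomness of the reduction,
$$\mathbb E\operatorname{err}(\mu)\ge\frac{256^{-1-8T/m}}{52T}\ge\frac{e^{-45T/m}}{14000\,T}.$$
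Some fixed choice of signs attains at least this average. $\square$

### B.6 Proof of Corollary 4.6

Put $x=Q^2/(m\epsilon)$ and $\tau=T/m$.

If $\tau\ge\ln(1+x)/c_0$, then
$$\tau e^{c_0\tau}\ge\frac{e^{c_0\tau}-1}{c_0}\ge16x,$$
so $\epsilon_T\le\epsilon$. Rounding $T$ up to an integer affects only the constant, because $m\ln(1+x)\ge m\ln(1+1/m)\ge\ln2$. Theorem 4.4 gives the upper bound.

Conversely, if $T$ calls guarantee expected error at most $\epsilon$, then Theorem 4.5 gives
$$x/14000\le\tau e^{45\tau}\le e^{46\tau}-1.$$
Hence $46\tau\ge\ln(1+x/14000)\ge\ln(1+x)/14000$, by concavity of the logarithm. $\square$

## C Additional Implementation Details

As in the random-walk version of the center of gravity method (Bertsimas & Vempala, 2004), exact integrals are unnecessary. Put $\zeta=1/400$. Suppose that Algorithm 1 uses an estimate of $q_t$ with error at most $\zeta$, and a query $\tilde\lambda$ satisfying
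$$|v^T(\tilde\lambda-\mathbb E\lambda)|\le\zeta\operatorname{sd}(v^T\lambda)\qquad\text{for all }v\in\mathbb R^m.$$
We check that Theorem 4.2 remains true.

By (8) and (F2), the nonnegative variable $h-\lambda^Ty$ has mean and standard deviation at most $h/2$. Thus $\tilde\lambda^Ty\ge(1-\zeta)h/2$, and (6) gives $\tilde\lambda^Tu_t\ge(1-\zeta)/4$.

If the policy is deleted, then $q_t\ge0.0275>1/40$, which suffices. If it is inserted, then $q_t\le0.0325<1/30$. For $V=1-\lambda^Tu_t$, fact (F3) then implies $\mathbb EV>0$ and
$$\frac13<\frac1e-\frac1{30}\le\Pr(0\le V\le\mathbb EV)\le\frac{\mathbb EV}{\operatorname{sd}(V)}.$$
Hence $\mathbb EV\le(3+\zeta)/4+3\zeta\,\mathbb EV$, which gives $\mathbb EV<0.76$. Lemma B.1 applies, and the remaining proofs are unchanged.

The mean of $M$ independent samples from $\nu$ has expected squared error $m/M$ in the inverse covariance norm. The number $q_t$ can be estimated from fresh samples drawn after the probe. By Markov's inequality and a union bound, $O(mT/\chi)$ samples per round meet both accuracy requirements in all rounds with probability at least $1-\chi$. Each $\nu$ is an explicit log-concave measure on $\mathbb R^m$, so sampling from it uses no RL calls and no stored policies.
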